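# Exchanging Centers: A Short Proof of Quadratic Growth from a KKT Error Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the convex program

$$\min_{x\in\mathbb{R}^n}\ f(x)+h(x)\quad\text{subject to}\quad G(x)\le 0. \tag{1}$$

Here $G=(g_1,\dots,g_m)$, the functions $f,g_1,\dots,g_m$ are convex with $L$-Lipschitz gradients for some $L>0$, and $h$ is proper, closed and convex. The associated saddle-point problem is

$$\min_x\max_{y\ge 0}\ \mathcal{L}(x,y)=f(x)+h(x)+G(x)^Ty. \tag{2}$$

Write $z=(x,y)$ for points of $\mathcal{Z}=\mathbb{R}^n\times\mathbb{R}^m_+$. We assume that the set $\mathcal{Z}^\star$ of saddle points is nonempty. By [9, Lemma 36.2], it is the product $\mathcal{X}^\star\times\mathcal{Y}^\star$ of the primal and dual solution sets.

Liu and Li [7, Theorem 1] pass from an error bound on the KKT residual to quadratic growth of the smoothed duality gap centered at a solution $z^\star$. They split the gap into a primal and a dual part. The primal part is computed in closed form and estimated in two ways, and the dual part needs a separate argument with an entrywise case check. We replace these steps by an exchange identity and a single test point. No maximization is solved, and one estimate serves for both variables.

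Read literally, the statement in [7] is false. We prove it with three corrections, each supported by a counterexample in Section 4.

- **The residual.** When $h\ne0$, stationarity is measured in proximal form, as in the KKT system of [7]. For $h=0$ the residual is unchanged.
- **The region.** The error bound is required at the *mixed points* $(x,y^\star)$ and $(x^\star,y)$, with $\|y\|,\|y^\star\|\le R$. The proof in [7] uses these conditions tacitly. An error bound on a Euclidean ball containing $z$ and $z^\star$ does not suffice.
- **The constant.** Apart from the error-bound modulus, the constant in [7] depends on the smoothing parameter $\xi$ and on $\ell=L(1+\sqrt mR)$. For each pair $(\xi,\ell)$, either our constant is at least as large, or the constant in [7] fails for some quadratic program. Ours is always at least two thirds of it.

## 2 KKT Residual and Error Bound

Fix any $\xi>0$ and $R>0$, and set

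$$\ell=L(1+\sqrt m R),\qquad M=\xi+\max\{\ell,1/\xi\},\qquad \mathcal{B}_R=\{z\in\mathcal{Z}:\|x\|\le R,\ \|y\|\le R\}.$$

**Definition 1.** *For $z\in\mathcal{Z}$, let $q=\nabla f(x)+\nabla G(x)^Ty$. The scaled KKT residual is*

$$F_\xi(z)=\begin{bmatrix}[G(x)]_+\\ r\\ s\end{bmatrix},\qquad r=L\Big(x-\operatorname{prox}_{\frac1Lh}\big(x-\tfrac1Lq\big)\Big),\qquad s=y-\Big[y+\tfrac1\xi G(x)\Big]_+. \tag{3}$$

The map $F_\xi$ is continuous and vanishes exactly on $\mathcal{Z}^\star$. If $h=0$, then $r=q$, and (3) is the residual of [7, Definition 1].

**Assumption 1.** *For some $\gamma_\xi>0$, every $z\in\mathcal{B}_R$ satisfies*

$$\gamma_\xi\operatorname{dist}(z,\mathcal{Z}^\star)\le\|F_\xi(z)\|. \tag{4}$$

The next definition follows [5, 10].

**Definition 2.** *For $z,\dot z\in\mathcal{Z}$, the smoothed duality gap at $z$ with center $\dot z$ is*

$$G_\xi(z;\dot z)=\max_{\hat x\in\operatorname{dom}h,\ \hat y\ge0}\Big\{\mathcal{L}(x,\hat y)-\mathcal{L}(\hat x,y)-\frac\xi2\|\hat z-\dot z\|^2\Big\}. \tag{5}$$

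*It is called self-centered when $\dot z=z$.*

The gap is finite if $x\in\operatorname{dom}h$. Otherwise it equals $+\infty$ and every lower bound is trivial, so the proofs in Section 3 assume $x\in\operatorname{dom}h$.

## 3 From Self-Centered Gaps to Quadratic Growth

Exchanging the point with the center turns the gap into two self-centered gaps.

**Lemma 1.** *Let $z\in\mathcal{Z}$ and $z^\star\in\mathcal{Z}^\star$, and put $w=(x,y^\star)$ and $w'=(x^\star,y)$. Then*

$$G_\xi(z;z^\star)\ge G_\xi(w;w)+G_\xi(w';w').$$

*Proof.* In (5), the maximization over $\hat y$ involves only $(x,\dot y)$, and the one over $\hat x$ involves only $(\dot x,y)$. So the gap has the form $G_\xi(z;\dot z)=P(x,\dot y)+D(\dot x,y)$. Consequently

$$G_\xi(z;z^\star)+G_\xi(z^\star;z)=G_\xi(w;w)+G_\xi(w';w'), \tag{6}$$

since both sides equal $P(w)+D(w)+P(w')+D(w')$. The saddle inequality $\mathcal{L}(x^\star,\hat y)\le\mathcal{L}(\hat x,y^\star)$ gives $G_\xi(z^\star;z)\le0$. □

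**Theorem 1.** *Let $z\in\mathcal{Z}$ and $z^\star\in\mathcal{Z}^\star$ satisfy $\|y\|,\|y^\star\|\le R$, and suppose that (4) holds at $(x,y^\star)$ and $(x^\star,y)$. Then*

$$G_\xi(z;z^\star)\ge\frac{\gamma_\xi^2}{2M}\operatorname{dist}^2(z,\mathcal{Z}^\star). \tag{7}$$

*In particular, under Assumption 1, (7) holds for all $z\in\mathcal{B}_R$ and $z^\star\in\mathcal{Z}^\star\cap\mathcal{B}_R$. This includes every $z\in\mathcal{Z}$ with $\|z\|\le R$.*

The only estimate needed is the usual gain from one proximal gradient step.

**Lemma 2.** *Every $z\in\mathcal{Z}$ with $\|y\|\le R$ satisfies $G_\xi(z;z)\ge\frac1{2M}\|F_\xi(z)\|^2$.*

*Proof.* We test (5) at $\hat z=(x-r/M,\ y-s)$.

Since $\hat y$ is the projection of $y+G(x)/\xi$ onto $\mathbb{R}^m_+$ and $y\ge0$, we have $(s+G(x)/\xi)^Ts\le0$. Hence

$$\mathcal{L}(x,\hat y)-\mathcal{L}(x,y)=-G(x)^Ts\ge\xi\|s\|^2. \tag{8}$$

The definition of the proximal map gives $r-q\in\partial h(x-r/L)$. As $h$ is convex and $L\le M$,

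$$h(x)-h(\hat x)\ge\frac LM\big(h(x)-h(x-r/L)\big)\ge\frac1M(r-q)^Tr.$$

The function $f+G^Ty$ has an $\ell$-Lipschitz gradient, because $\|y\|_1\le\sqrt mR$. Its value at $x$ minus its value at $\hat x$ is therefore at least $\frac1Mq^Tr-\frac{\ell}{2M^2}\|r\|^2$. Together these give

$$\mathcal{L}(x,y)-\mathcal{L}(\hat x,y)\ge\Big(\frac1M-\frac{\ell}{2M^2}\Big)\|r\|^2. \tag{9}$$

Add (8) and (9), and subtract $\frac\xi2\|\hat z-z\|^2$. Using $M\ge\xi+\ell$ and then $M\ge\xi+1/\xi$, we get

$$G_\xi(z;z)\ge\frac{\|r\|^2}{2M}+\frac\xi2\|s\|^2\ge\frac{\|r\|^2+\|s\|^2+\|\xi s\|^2}{2M}.$$

Finally, (3) gives $G(x)\le-\xi s$, so $\|\xi s\|\ge\|[G(x)]_+\|$. □

*Proof of Theorem 1.* Apply Lemma 1, and then Lemma 2 and (4) at $w$ and $w'$:

$$G_\xi(z;z^\star)\ge\frac{\|F_\xi(w)\|^2+\|F_\xi(w')\|^2}{2M}\ge\frac{\gamma_\xi^2}{2M}\Big(\operatorname{dist}^2(w,\mathcal{Z}^\star)+\operatorname{dist}^2(w',\mathcal{Z}^\star)\Big).$$

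Since $\mathcal{Z}^\star=\mathcal{X}^\star\times\mathcal{Y}^\star$, the last bracket equals $\operatorname{dist}^2(x,\mathcal{X}^\star)+\operatorname{dist}^2(y,\mathcal{Y}^\star)=\operatorname{dist}^2(z,\mathcal{Z}^\star)$. □

If an error bound holds on every ball, with a modulus depending on the radius, then Assumption 1 holds for every $R$. Theorem 1 then gives quadratic growth on every bounded set, for every center in $\mathcal{Z}^\star$.

## 4 Examples: Limits of the Statement

This section explains the three corrections. It is not used in the proof above.

The constant stated in [7] is $c\gamma_\xi^2$, where

$$c=\min\Big\{\frac\xi4,\ \frac1{4\xi},\ \frac1{2\ell}\Big\}.$$

Theorem 1 recovers this constant for every pair $(\xi,\ell)$ at which it is valid for all problems.

**Proposition 1.** *For all $\xi,\ell>0$ we have $\frac1{2M}\ge\frac23c$. If $\frac1{2M}<c$, then there are a convex quadratic program and a radius $R$ with $L(1+\sqrt mR)=\ell$ for which (4) holds on all of $\mathcal{Z}$, and yet some $z\in\mathcal{Z}$ with $\|z\|\le R$ satisfies*

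$$G_\xi(z;z^\star)<c\gamma_\xi^2\operatorname{dist}^2(z,\mathcal{Z}^\star)\quad\text{for every }z^\star\in\mathcal{Z}^\star.$$

*Proof.* The definition of $c$ gives $2(\xi+1/\xi)c\le1$ and $2(\xi+\ell)c\le\frac32$. This proves the first claim. It also shows that $\frac1{2M}<c$ forces $M=\xi+\ell$.

For a large integer $k$, take $n=1$, $m=2k$, $R=1/k$ and $L=\ell/(1+\sqrt{2/k})$. Let

$$h=0,\qquad f(x)=\frac L2x^2,\qquad G(x)=xa,$$

where the first $k$ entries of $a$ are $1$ and the last $k$ are $-1$. Then $\mathcal{X}^\star=\{0\}$ and $\mathcal{Y}^\star=\{y\ge0:a^Ty=0\}$.

Given $y\ge0$, add $|a^Ty|/k$ to each entry in the half with the smaller sum. The result lies in $\mathcal{Y}^\star$, so $|a^Ty|\ge\sqrt k\operatorname{dist}(y,\mathcal{Y}^\star)$. The first two blocks of (3) now give

$$\|F_\xi(z)\|\ge\big\|(\sqrt k\,x,\ Lx+a^Ty)\big\|\ge\big\|(\sqrt k\,x,\ a^Ty)\big\|-L|x|\ge(\sqrt k-L)\operatorname{dist}(z,\mathcal{Z}^\star).$$

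Thus (4) holds on $\mathcal{Z}$ with $\gamma_\xi=\sqrt k-L>0$.

Take $x=0$ and $y=(R,0,\dots,0)$. For every center $z^\star\in\mathcal{Z}^\star$,

$$G_\xi(z;z^\star)=\max_{\hat x}\Big\{-R\hat x-\frac{L+\xi}2\hat x^2\Big\}=\frac{R^2}{2(L+\xi)}.$$

Every $y'\in\mathcal{Y}^\star$ satisfies $R\le(R-y'_1)+\sum_{i>k}y'_i\le\sqrt{k+1}\,\|y-y'\|$. Therefore

$$\frac{G_\xi(z;z^\star)}{\gamma_\xi^2\operatorname{dist}^2(z,\mathcal{Z}^\star)}\le\frac{k+1}{(\sqrt k-L)^2}\cdot\frac1{2(L+\xi)}.$$

As $k\to\infty$, the right side tends to $\frac1{2(\ell+\xi)}=\frac1{2M}<c$. □

For instance, at $\xi=1$ and $\ell=2$ the best constant is the value $\gamma_\xi^2/6$ of Theorem 1, whereas [7] states $\gamma_\xi^2/4$.

Next, the product of balls $\mathcal{B}_R$ cannot be replaced by one Euclidean ball in both hypothesis and conclusion, whatever the constant.

**Proposition 2.** *There is a problem with $h=0$ such that, for every $\xi>0$, the bound (4) holds on $\{z\in\mathcal{Z}:\|z\|\le2\}$ for some $\gamma_\xi>0$, but quadratic growth fails on this set for a center $z^\star\in\mathcal{Z}^\star$ belonging to it.*

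*Proof.* Write $x=(u,v)$ and $\sigma=[v-1]_+$, and let

$$f=-u,\qquad g_1=u+\sigma^2,\qquad g_2=u/2.$$

Then $\mathcal{X}^\star=\{0\}\times(-\infty,1]$ and $\mathcal{Y}^\star=\{y\ge0:y_1+y_2/2=1\}$. Moreover,

$$\operatorname{dist}^2(x,\mathcal{X}^\star)=u^2+\sigma^2,\qquad r=(y_1+y_2/2-1,\ 2y_1\sigma).$$

By compactness, it suffices to prove an error bound near each $\bar z\in\mathcal{Z}^\star$ with $\|\bar z\|\le2$. Near such a point we have $y/(1+r_1)\in\mathcal{Y}^\star$, so $\operatorname{dist}(y,\mathcal{Y}^\star)=O(|r_1|)$. We also have $s_i=-g_i(x)/\xi$ whenever $\bar y_i>0$.

- If $\bar y_1>0$, then $\sigma=O(|r_2|)$ and $|u|\le\xi|s_1|+\sigma^2$ near $\bar z$.
- If $\bar y_1=0$, then $\bar y_2=2$, which forces $\bar x=0$. So $\sigma=0$ and $|u|=2\xi|s_2|$ near $\bar z$.

In both cases $\operatorname{dist}(z,\mathcal{Z}^\star)=O(\|F_\xi(z)\|)$, as required.

Now take $z^\star=((0,0),(0,2))$ and $z=((0,1+t),(1,0))$ with $0<t\le\frac12$. Both points lie in the ball. Since $\mathcal{L}(x,\hat y)=t^2\hat y_1$ and $\mathcal{L}(\hat x,y)=[\hat v-1]_+^2$, we find

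$$G_\xi(z;z^\star)=\frac{t^4}{2\xi},\qquad\operatorname{dist}^2(z,\mathcal{Z}^\star)=t^2.$$

Letting $t\to0$ rules out quadratic growth. □

Finally, the residual must involve $h$. Take $n=m=1$, $f(x)=x$, $h(x)=x^4-x$ and $G\equiv-1$, so that $\mathcal{Z}^\star=\{0\}$. With $q\equiv1$ in place of $r$, an error bound would hold on every bounded set. However, $G_\xi((x,0);0)=x^4$.

Relation to earlier work:

- Applying the error bound at the mixed points is the idea of Liu and Li [7]. Their primal-dual splitting also appears in Lu and Yang [8] for quadratic programs and in Li et al. [6] for conic quadratic programs. Both of its terms remain centered at $z^\star$, whereas the terms on the right of (6) are self-centered.
- The self-centered gap was proposed by Fercoq [5] and is a regularized Nikaido–Isoda function in the sense of [11]. Walwil and Fercoq [12] compare it with other optimality measures. Lemma 2 adapts the standard sufficient-decrease argument [2, Chapter 10].
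- Aybat and Wang [1, Lemma 4.4] prove quadratic growth of the self-centered gap under metric subregularity. Their Remark 4.4 distinguishes this from growth of the solution-centered gap. Ding and Yang [4, Lemma 11] transfer local growth from the solution-centered gap to the self-centered one. Lemma 1 gives the opposite transfer on product sets, with no loss in the constant. We know of no earlier use of (6) for this purpose.
- For linear conic programs, Ding, Lu and Yang [3, Theorem 1] show that metric subregularity is locally equivalent to quadratic growth of a localized smoothed gap. That theorem concerns bilinear coupling, while Theorem 1 allows nonlinear $G$.
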